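\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\title{Two Samples Suffice:\\ A Short Proof of the Variance of Pairwise Gradient Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the variance theorem of Walder, Roussel, Ong, Nock and Sugiyama for \textit{pairwise stochastic gradient estimators}. By symmetry, the variance of the $n$-sample estimator equals its covariance with the two-sample estimator. In that covariance the other $n-2$ samples may be integrated out. The proof consists of three equalities and uses only relabelling and the tower property. It gives the variance exactly for every $n$, in the form known from Hoeffding's theory of U-statistics, without the sum over pairs of pairs or the orthogonal decomposition used in that theory. The companion theorems on mixing with the log-derivative estimator follow from one more line of the same kind.
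\end{abstract}

\section{Introduction}

We are concerned with the variance of Monte Carlo estimators of
\begin{align}
\label{eq:goal}
\nabla_\theta\, \E_{x\sim p(\cdot|\theta)}[f(x)].
\end{align}
Write $s(x)\equiv\nabla_\theta\log p(x|\theta)$. The log-derivative estimator $L_n$ (see \textit{e.g.} \citealp{williams}) averages $f(x_i)s(x_i)$ over $n$ independent samples. \citet{walder} replace each $f(x_i)$ by an estimate made from the other samples, and so obtain an average $M_n$ over pairs. Their main result, Theorem~3.2, determines $\V[M_n]$ up to $\mathcal O(1/n^2)$. They prove it by iterating the law of total variance, through five lemmas and two corollaries followed by a calculation of fourteen steps.

Shorter proofs are already available, because $M_n$ is a U-statistic of order two. Other gradient estimators have been analysed from this viewpoint \citep{burroni,zhou}. There are two standard routes to the variance, and \citet{nikoo} give a recent account of the resulting formulae. \textbf{Overlap counting} (\citealp{hoeffding48}; \citealp[Chapter~12]{vaart}) expands the variance as a sum over pairs of pairs, sorts these by the size of their intersection, counts each class, and evaluates its covariance. The \textbf{orthogonal decomposition} \citep{hoeffding61} subtracts a suitable linear statistic, checks that the residual has vanishing conditional means, and deduces that all the resulting summands are pairwise uncorrelated.

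We do not expand the square at all. We use $\V[M_n]=\Cov[M_2,M_n]$, after which the only calculation involving $n$ is a conditional \textit{mean}. Table~\ref{tab:ticks} shows what this removes.

The exact formula we reach is Hoeffding's, and his counting argument is the closest relative of our proof; the factor $n-2$ in \eqref{eq:condtwo} is what remains of the count. The ingredients are also classical. The identity $\V[M_n]=\Cov[M_2,M_n]$ reflects the fact that a U-statistic is the symmetrisation of a single summand \citep{halmos}, which underlies its reverse martingale property \citep{hoeffding61,berk}. Conditioning on \textit{one} sample is the projection method of \citet{hoeffding48} and \citet{hajek}. Our contribution is to combine that identity with conditioning on \textit{two} samples, which leaves no remainder to estimate. We have not seen this derivation in print, although an argument so elementary may be folklore.

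\begin{table}[t]
\caption{The work required by four proofs of the variance theorem.}
\label{tab:ticks}
\vspace{2mm}
\centering
\footnotesize
\begin{tabular}{l|c|c|c|c}
\toprule
proof: & total variance & overlap counting & decomposition & this paper\\
\midrule
general variance identities & \checkmark & $\times$ & $\times$ & $\times$\\
construction of a residual & \checkmark & $\times$ & \checkmark & $\times$\\
sum over pairs of pairs & $\times$ & \checkmark & \checkmark & $\times$\\
\bottomrule
\end{tabular}
\end{table}

\subparagraph{Paper Organisation}
Section~\ref{sec:special} introduces the method on $L_n$. Section~\ref{sec:general} states the variance theorem, draws its consequences, and ends with the proof. Section~\ref{sec:multi} covers vector parameters, Section~\ref{sec:example} works through an example, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:moments} shows that our moment assumption loses no generality.

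\section{A Special Case: The Log-Derivative Estimator}
\label{sec:special}

Throughout, $x,z,x_1,\dots,x_n$ are independent draws from $p(\cdot|\theta)$ on a domain $\mathcal X$, and all functions are measurable. The parameter $\theta$ is scalar until Section~\ref{sec:multi}. We use two standard rules for square integrable functions $U$ and $W$ of the samples.
\begin{itemize}
\item \textit{Relabelling.} If $W$ is symmetric in $x_1,\dots,x_n$, then permuting the samples inside $U$ does not change $\Cov[U,W]$. Indeed, the permutation preserves both $W$ and the joint law.
\item \textit{Integrating out.} If $U$ depends on only some of the samples, then in $\Cov[U,W]$ we may replace $W$ by its expectation given those samples. This is the tower property.
\end{itemize}
Let $\ell(x)\equiv f(x)s(x)$, so that $L_n=\frac1n\sum_i\ell(x_i)$. When $\V[\ell]\equiv\V[\ell(x)]$ is finite, the two rules in turn give
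\begin{align}
\label{eq:varl}
\V[L_n]=\Cov[\ell(x_1),L_n]=\Cov\big[\ell(x_1),\tfrac1n\ell(x_1)\big]=\frac{\V[\ell]}{n}.
\end{align}
The general proof is the same calculation, started from one pair rather than one sample.

\section{The General Case: Pairwise Estimators}
\label{sec:general}

We recall the estimator of \citet{walder}.

\begin{definition}
(Pairwise estimator.)
Let $G:\mathcal X\times\mathcal X\to\mathbb R$ satisfy $\E_z[G(x,z)]=f(x)$ for all $x$. For $n\ge2$,
\begin{align}
\boxed{M_n\equiv\frac1{n(n-1)}\sum_{i\ne j}G(x_i,x_j)s(x_i).}
\end{align}
\end{definition}

The variance is expressed in terms of
\begin{align}
\label{eq:phi}
b(x)\equiv\E_z[G(z,x)s(z)],\qquad \varphi(x)\equiv\ell(x)+b(x),
\end{align}
so we take it as given that the expectation defining $b(x)$ exists and is finite for almost every $x$. If $G(x,z)s(x)$ is integrable then every summand of $M_n$ has mean $\E[\ell]$. Hence $M_n$ is unbiased for \eqref{eq:goal} whenever $L_n$ is, which is Theorem~3.1 of \citet{walder}. Here is their Theorem~3.2, with the error term made explicit.

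\begin{theorem}
\label{thm:main}
(Variance of $M_n$.)
Suppose that $M_2$ has finite variance. Then for every $n\ge2$,
\begin{align}
\label{eq:exact}
\boxed{n(n-1)\,\V[M_n]=2\,\V[M_2]+(n-2)\,\V[\varphi].}
\end{align}
Equivalently, with the finite constant $\kappa\equiv2\,\V[M_2]-\V[\varphi]$,
\begin{align}
\label{eq:main}
\V[M_n]=\frac{\V_x\big[f(x)s(x)+\E_z[G(z,x)s(z)]\big]}{n}+\frac{\kappa}{n(n-1)},
\end{align}
and the last term is $\mathcal O(1/n^2)$.
\end{theorem}

The proof is at the end of this section. The original proof also assumes finite variance, through its Lemma~3.8. If our assumption fails then no $M_n$ has finite variance (Lemma~\ref{lem:moments}).

We first deduce the results on mixing, beginning with an exact form of Theorem~3.6 of \citet{walder}.

\begin{theorem}
\label{thm:mix}
(Mixing $M_n$ with $L_n$.)
Suppose that $M_2$ and $\ell$ have finite variance. Then for every $\alpha\in\mathbb R$ and $n\ge2$,
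\begin{align}
\label{eq:mix}
\V[\alpha M_n+(1-\alpha)L_n]=\frac{\V[\ell+\alpha b]}{n}+\frac{\alpha^2\kappa}{n(n-1)}.
\end{align}
\end{theorem}

\begin{proof}
(Of Theorem~\ref{thm:mix}.)
Given $x_1$, the two summands indexed by $(1,j)$ and $(j,1)$ have total mean $\varphi(x_1)$, for each of the $n-1$ indices $j\ne1$. The other summands do not involve $x_1$. So
\begin{align}
\label{eq:condone}
\E[M_n|x_1]=\tfrac1n\varphi(x_1)+\text{const}.
\end{align}
Relabelling and integrating out give
\begin{align*}
\Cov[L_n,M_n]=\Cov[\ell(x_1),M_n]=\tfrac1n\Cov[\ell,\varphi].
\end{align*}
Together with \eqref{eq:varl} and \eqref{eq:main}, this gives \eqref{eq:mix} by bilinearity, since $\alpha\varphi+(1-\alpha)\ell=\ell+\alpha b$.
\end{proof}

One says that $M_n$ \textit{diversifies} $L_n$ if some $\alpha\in\mathbb R$ gives a lower variance than $\alpha=0$.

\begin{corollary}
\label{cor:div}
(Diversification and optimal reduction.)
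Under the assumptions of Theorem~\ref{thm:mix}, $M_n$ diversifies $L_n$ if and only if $\Cov[\ell,b]\ne0$. If $\ell$ and $b$ have positive variances and correlation $\rho$, then
\begin{align*}
\min_{\alpha\in\mathbb R}\frac{\V[\ell+\alpha b]}{\V[\ell]}=1-\rho^2.
\end{align*}
\end{corollary}

\begin{proof}
(Of Corollary~\ref{cor:div}.)
The variance \eqref{eq:mix} is convex in $\alpha$, and its derivative at zero is $2\Cov[\ell,b]/n$. The quadratic $\V[\ell+\alpha b]$ is least at $\alpha=-\Cov[\ell,b]/\V[b]$, where it equals $(1-\rho^2)\V[\ell]$.
\end{proof}

The first claim makes precise the words ``in general'' in Theorem~3.5 of \citet{walder}. The second is their Theorem~3.7 with two misprints corrected: the denominator there should be $\sigma_L^2$, and $\rho$ should be defined with $G(z,x)$.

It remains to prove the main theorem.

\begin{proof}
(Of Theorem~\ref{thm:main}.)
Let $T_{ij}\equiv G(x_i,x_j)s(x_i)+G(x_j,x_i)s(x_j)$, so that by definition
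\begin{align*}
S_n\equiv n(n-1)M_n=\sum_{i<j}T_{ij},\qquad T_{12}=2M_2,\qquad \E[T_{ij}|x_i]=\varphi(x_i).
\end{align*}
All of these are square integrable because $M_2$ is. Now
\begin{align*}
n(n-1)\,\V[M_n]
&\stackrel{(a)}{=}\Cov[M_2,\,S_n]\\
&\stackrel{(b)}{=}\Cov\big[M_2,\;2M_2+(n-2)\big(\varphi(x_1)+\varphi(x_2)\big)\big]\\
&\stackrel{(c)}{=}2\,\V[M_2]+(n-2)\,\V[\varphi].
\end{align*}
In $(a)$ the left side is $\Cov[M_n,S_n]$, where $S_n$ is symmetric and $M_n$ is an average of relabelled copies of $M_2$. In $(b)$ we integrate out $x_3,\dots,x_n$. This turns $T_{1j}+T_{2j}$ into $\varphi(x_1)+\varphi(x_2)$ for each $j\ge3$, and so
\begin{align}
\label{eq:condtwo}
\E[S_n|x_1,x_2]=2M_2+(n-2)\big(\varphi(x_1)+\varphi(x_2)\big)+\text{const}.
\end{align}
In $(c)$ we integrate out once more: for $i=1,2$ we have $\E[M_2|x_i]=\frac12\varphi(x_i)$, whence $\Cov[M_2,\varphi(x_i)]=\frac12\V[\varphi]$.
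\end{proof}

\section{Multivariate Extension}
\label{sec:multi}

The domain $\mathcal X$ was arbitrary, so multivariate samples are already covered. For $\theta\in\mathbb R^d$, read
\begin{align*}
\Cov[U,W]\equiv\E\big[(U-\E U)(W-\E W)^\top\big],\qquad \V[U]\equiv\Cov[U,U].
\end{align*}
Both rules of Section~\ref{sec:special} hold entry by entry. Steps $(a)$--$(c)$ therefore prove \eqref{eq:exact} and \eqref{eq:main} as identities of $d\times d$ matrices, with no change. The same is true of \eqref{eq:mix}, whose cross term now consists of $\Cov[L_n,M_n]$ and its transpose.

\section{Illustrative Example}
\label{sec:example}

Figure~1 of \citet{walder} shows their \textit{fundamental trick} estimator overtaking $L_n$ at $n=5$ on a toy problem. As a check on Theorem~\ref{thm:main}, we derive this threshold.

\subparagraph{Toy Problem.}
Let $\mathcal X=[-1,1]$ and abbreviate $y\equiv1+x^2$. At $\theta=0$ the problem has
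\begin{align*}
p(x)=\frac2{\pi y},\qquad s(x)=\frac{2x}{y},\qquad f(x)=x,\qquad G(x,z)=\frac{\sign(x-z)}{2p(z)}.
\end{align*}
Both estimators have mean $1-2/\pi$. The rest of the gradient is a known boundary term, which does not affect the variances.

\subparagraph{Moments.}
We have $\ell=2-2/y$. Since $sp=-p'$, we also have $b=1-p(1)/p(x)=1-y/2$. Direct integration gives
\begin{align*}
\E[y]=\frac4\pi,\qquad \E[y^2]=\frac{16}{3\pi},\qquad \E[y^{-1}]=\frac12+\frac1\pi,\qquad \E[y^{-2}]=\frac38+\frac1\pi.
\end{align*}
Moreover $M_2=\frac\pi8\sign(x_1-x_2)\big(s(x_1)y_2-s(x_2)y_1\big)$, while $\E[s^2]=\frac12$ and $\E[sy]=0$. Hence
\begin{align*}
\V[\ell]&=\frac12-\frac4{\pi^2}\approx0.0947,\\
\V[\varphi]&=\frac52-\frac8{3\pi}-\frac{16}{\pi^2}\approx0.0300,\\
\V[M_2]&=\frac\pi{12}-\Big(1-\frac2\pi\Big)^2\approx0.1298.
\end{align*}
The first and last values agree with the two-sample calculations of \citet{walder}.

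\subparagraph{The Threshold.}
By \eqref{eq:varl} and \eqref{eq:main}, $\V[M_n]<\V[L_n]$ if and only if
\begin{align*}
n-1>\frac{\kappa}{\V[\ell]-\V[\varphi]}\approx3.55,
\end{align*}
that is, if and only if $n\ge5$.

\section{Conclusion}
\label{sec:conclusion}

The variance of a pairwise estimator can be read off from its conditional mean given two samples, and its covariance with the log-derivative estimator from its conditional mean given one. This recovers the variance, mixing and diversification theorems of \citet{walder} in exact form. The proof of Theorem~\ref{thm:main} uses only that $T_{ij}$ is a symmetric, square integrable function of $(x_i,x_j)$, so it also proves Hoeffding's formula for every U-statistic of order two.

\appendix

\section{The Moment Assumption}
\label{sec:moments}

This appendix is not used in the proof of Theorem~\ref{thm:main}. It confirms that the theorem covers every case in which some $M_n$ has finite variance.

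\begin{lemma}
\label{lem:moments}
(One sample size decides for all.)
If $M_n$ is square integrable for some $n\ge2$, then so is $M_2$.
\end{lemma}

\begin{proof}
(Of Lemma~\ref{lem:moments}.)
Take $n\ge3$. Since the expectations defining $f$ and $b$ are finite, $T_{ij}$ is integrable in $x_i$ for almost every $x_j$. By Fubini's theorem we can therefore fix values of $x_3,\dots,x_n$ at which $S_n$, and each $T_{1j}$ and $T_{2j}$ with $j\ge3$, is integrable in $(x_1,x_2)$. By subtraction $T_{12}$ is integrable, which is all that \eqref{eq:condone} and \eqref{eq:condtwo} require. Conditional expectation preserves square integrability. So \eqref{eq:condone} shows that $\varphi$ is square integrable, and then \eqref{eq:condtwo} shows that $M_2$ is.
\end{proof}

The assumption cannot be replaced by finiteness of the leading term in \eqref{eq:main}. Take $p=\mathcal N(\theta,1)$ at $\theta=0$, so that $s(x)=x$, and let $G(x,z)=u(z)\equiv e^{z^2/4}-\sqrt2$. Then $\E[u]=0$ and $\E[u^2]=\infty$, and $f=b=\varphi=0$. The part of $M_2$ that is odd in $x_1$ equals $\frac12x_1u(x_2)$, which is not square integrable. By Lemma~\ref{lem:moments} every $M_n$ has infinite variance, although the leading term vanishes.

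\end{document}
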